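# When the Belief Is Enough: Information Compression in Infinite-Horizon Disclosure Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signal picking game, a principal chooses a public experiment on a hidden Markov state at every stage, and a forward-looking receiver controls the state. Tang and Subramanian proved that the finite-horizon game has a Perfect Bayesian Equilibrium in Canonical Belief Based (CBB) strategies. We extend their theorem to discounted games of unbounded length with noisy public observations. With one receiver, who may randomize, an exact equilibrium in stationary CBB strategies exists under two conditions, imposed only where the remaining duration is unbounded: there are at most two hidden states, and no public outcome by itself rules out a value of the next hidden state. None of these hypotheses can be dropped. In particular, there may be no CBB equilibrium at all with three hidden states, or with two receivers and two stages. For arbitrary finite state spaces and any number of receivers, we show that adding a vector of promised payoffs to the belief restores existence. With one receiver and strictly positive transitions, the receiver needs only the belief and one extra bit.

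## I. INTRODUCTION

Many disclosure relationships have no deadline. An agency keeps testing a product, a laboratory keeps monitoring an epidemic, and the audience keeps acting on the results. The public record then grows without bound, and a disclosure protocol is practical only if the players can act on a fixed summary of it. The natural summary is the common belief about the state. This paper asks when that summary supports an equilibrium, and what can be added to it when it does not.

Information design starts from the splitting of beliefs [2], [3]. Its dynamic versions often assume myopic receivers [4], [5] or a principal who commits to an entire policy [6], [7]. Without these assumptions, equilibria have been constructed for particular stopping problems, with a deadline [8] or in continuous time [9], [10]. Vasal [11] gives finite-horizon recursions for an informed sender and several receivers, which yield an equilibrium when their stage problems have solutions. The existence theorems for stochastic games in [12], [13] require transitions dominated by a fixed measure. Belief transitions are not of this kind, and without domination stationary equilibria can fail to exist [14].

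The closest work is that of Tang and Subramanian [1]. They prove that CBB equilibria exist for a finite horizon, one receiver, and no information other than the experiments. They identify obstacles to allowing public observations or several receivers, and they leave the infinite horizon open.

**Contributions:** We address all three extensions in a discounted model.

- Theorem 1 gives a stationary CBB equilibrium for one receiver, with public observations. Where the remaining duration is unbounded, it requires at most two hidden states and transition matrices without zero columns. Elsewhere it requires nothing, so it contains the theorem of [1].
- Theorem 2 shows that each hypothesis is needed. The theorem of [1] becomes false with an infinite horizon and three hidden states, and also with two receivers.
- Theorem 3 covers all finite state spaces and any number of receivers by enlarging the compressed information. Under a positivity condition, the principal's continuation payoff still depends only on the public state and the belief, and a single receiver needs one extra bit.

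Several tools are borrowed. Interpolating both players' values on one triangulation is from [1], and homogeneous value functions are from Smallwood and Sondik [15]. Our fixed-point step follows Fink [16], and letting a limit determine tie-breaking follows Simon and Zame [17]. Theorem 3 uses the self-generation method of Abreu, Pearce and Stacchetti [18], and its part (a) is close to the existence theorem of Harris, Reny and Robson [19].

**Organization:** Section II gives the model and Section III the geometric tools. Section IV states the theorems, and Section V gives the counterexamples. Sections VI and VII discuss the results and conclude. The existence proofs are in the Appendix.

**Notation:** $\Delta(\mathcal X)$ is the set of probability row vectors on $\mathcal X$, and $|z|$ is the $\ell_1$ norm of a vector $z$. Interiors are relative interiors, and $y_+=\max(y,0)$.

### A. A Motivating Example

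**Example 1.** A binary state flips with probability $0.2$ at each stage. The receiver can guess the state and leave, or pay to wait. The principal wants him to wait. For this game, [1, Example 3] reports that undiscounted backward induction oscillates with period four, so lengthening the horizon does not appear to produce stationary behavior. Theorem 1 shows that a stationary CBB equilibrium exists for every discount factor below one, even if the players also watch a noisy sensor.

## II. PROBLEM FORMULATION

There are a principal $A$ and receivers $1,\dots,N$. A single receiver is called $B$. The game has a finite set $\mathcal S$ of *public states*. Each $s\in\mathcal S$ has a finite set $\mathcal X_s$ of *hidden states*, a finite set $\mathcal U_s=\prod_{i=1}^N\mathcal U^i_s$ of action profiles, and a reward $r^i_s(x,u)$ for each player $i$. We write $\Delta_s=\Delta(\mathcal X_s)$ and treat $r^i_s(u)$ as a column vector.

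Each pair $(s,u)$ has its own finite, possibly empty, set $\mathcal E(s,u)$ of *public outcomes*. An outcome $e$ has a successor $s_e\in\mathcal S$ and a nonzero, nonnegative matrix $P_e$ indexed by $\mathcal X_s\times\mathcal X_{s_e}$. For every $x$,
$$\sum_{e\in\mathcal E(s,u)}\sum_{x'}P_e(x,x')\le1 .$$

The initial public state and prior are given. A stage in state $(s,x)$ runs as follows.

1. The principal announces an experiment $\sigma:\mathcal X_s\to\Delta(\mathcal M)$, where $\mathcal M$ is a sufficiently large finite set.
2. A message drawn from $\sigma(\cdot|x)$ is made public.
3. The receivers simultaneously choose a profile $u$, which is made public.
4. With probability $P_e(x,x')$, outcome $e\in\mathcal E(s,u)$ is observed and the state becomes $(s_e,x')$. With the remaining probability, the game ends.

Hidden states and rewards are not observed. Each player maximizes the expected sum of rewards discounted by $\delta\in(0,1)$. We fix $C$ with $|r^i_s(x,u)|\le(1-\delta)C$, and put $\mathcal W=[-C,C]^{N+1}$.

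Players may randomize over finitely many choices at each history. All expectations are then countable sums, and no measurability conditions are needed.

As in [1], the *canonical belief* follows Bayes' rule and is reset to uniform after a message or outcome of probability zero. We write $\pi$ for the belief before the experiment and $q$ for the posterior after it. After outcome $e$, the next belief is $\ell_e(q)=qP_e/|qP_e|$.

Every experiment splits $\pi$ into posteriors with mean $\pi$. Conversely, if $\pi=\sum_k\tau_kq_k$ is a convex combination, then $\sigma(k|x)=\tau_kq_k(x)/\pi(x)$, defined arbitrarily when $\pi(x)=0$, produces posterior $q_k$ with probability $\tau_k$ [2], [3].

**Definition 1.** A *Perfect Bayesian Equilibrium* (PBE) is a strategy profile that is sequentially rational at every history, given the canonical beliefs. A strategy is *CBB* if it depends only on the time, the public state and the current canonical belief. It is *stationary* if it also ignores the time.

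Rewards are bounded and discounted, so it suffices to rule out one-stage deviations.

**Definition 2.** A public state is *long* if a cycle can be reached from it in the graph with edges $s\to s_e$. Otherwise it is *short*.

The game of [1] is obtained by taking $s=t$ and multiplying the stage-$t$ rewards by $\delta^{1-t}$. All its states are short.

## III. BACKGROUND: GEOMETRY OF THE BELIEF SIMPLEX

Let $\gamma$ be a triangulation of a simplex $\Delta$. We write $\mathbb I(f,\gamma)$ for the continuous function that agrees with $f$ at the vertices of $\gamma$ and is affine on each cell. The least concave majorant of $f$ is $\operatorname{cav}f$.

**Lemma 1** (known results).

(a) [1, Lemma 3] Let $f_j,h_j$, $j=1,\dots,k$, be continuous and piecewise linear on $\Delta$. Put $\Psi(q)=\max\{h_j(q):j\in\arg\max_l f_l(q)\}$. Then $\mathbb I(\Psi,\gamma)=\operatorname{cav}\Psi$ for some $\gamma$.

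(b) [20, Ch. 2] Let $f$ be defined on a finite set $G\subset\Delta$ containing the vertices of $\Delta$. Then $\mathbb I(f,\gamma)=\operatorname{cav}f$ for some $\gamma$ with vertices in $G$.

Extend a bounded $f:\Delta\to\mathbb R$ to the nonnegative orthant by
$$\hat f(z)=|z|\,f(z/|z|),\qquad \hat f(0)=0 .$$
Let $L(f)$ be the Lipschitz constant of $\hat f$ for the $\ell_1$ norm.

**Lemma 2.** (a) If $f$ is continuous and piecewise linear, then $L(f)<\infty$. Moreover, $q\mapsto\hat f(qP)$ is continuous and piecewise linear for every nonnegative matrix $P$.

(b) If $\Delta$ has at most two vertices, then $L(\mathbb I(f,\gamma))\le L(f)$ for all $f$ and $\gamma$.

**Lemma 3.** Let $f_n:\Delta\to[-C,C]$ be concave. Along a subsequence, $f_n$ converges pointwise to a concave function $\underline f$, locally uniformly on the interior of each face. There is a continuous concave function $\overline f$ on $\Delta$ that equals $\underline f$ on the interior of $\Delta$. Along this subsequence, $q_n\to q$ implies
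$$\underline f(q)\le\liminf f_n(q_n)\le\limsup f_n(q_n)\le\overline f(q).$$

*Proof of Lemmas 2 and 3.* See Appendix A. ∎

We also use the following immediate consequence of concavity.

**(T)** Let $F$ be concave and let $\pi=\sum_k\tau_kq_k$ with positive weights. If $a_k\le F(q_k)$ for all $k$ and $\sum_k\tau_ka_k=F(\pi)$, then $a_k=F(q_k)$ for all $k$.

## IV. MAIN RESULTS

For continuation values $V_s:\Delta_s\to\mathcal W$, define
$$Q^i_s(q,u)=q\,r^i_s(u)+\delta\sum_{e\in\mathcal E(s,u)}\hat V^i_{s_e}(qP_e),\tag{1}$$
and extend it to mixed profiles by expectation. When $N=1$, put $\Upsilon_s(q)=\arg\max_uQ^B_s(q,u)$.

**Theorem 1.** Let $N=1$ and assume:

- **(A1)** $|\mathcal X_s|\le2$ for every long state $s$.
- **(A2)** $P_e$ has no zero column whenever $s_e$ is long.

Then, for every $\delta\in(0,1)$, there is a PBE in stationary CBB strategies. The principal's strategy is pure, and the receiver mixes between at most two actions. The equilibrium values $V_s^A$ are continuous and concave, and the values $V^B_s$ are Lipschitz.

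At short states both strategies are pure, and the values are the piecewise linear functions given by the backward recursion
$$v^A_s(q)=\max_{u\in\Upsilon_s(q)}Q^A_s(q,u),\qquad v^B_s(q)=\max_uQ^B_s(q,u),\qquad V^i_s=\mathbb I(v^i_s,\gamma_s).\tag{2}$$
Here $\gamma_s$ is a triangulation with $\mathbb I(v^A_s,\gamma_s)=\operatorname{cav}v^A_s$.

*Proof outline.* Short states are solved by (2). At long states, we restrict posteriors to a grid and let the principal randomize over triangulations, which gives a finite-dimensional fixed-point problem. Lemma 2(b) makes the receiver's values Lipschitz uniformly in the grid, so they converge along a subsequence. The principal's limit value then determines how the receiver breaks ties. Appendix B gives the details. ∎

The next theorem shows that each of (A1), $N=1$ and (A2) is needed.

**Theorem 2.** For every $\delta\in(0,1)$, there are games of the following kinds.

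(i) One receiver, three hidden states, at most three actions and strictly positive transition matrices, with no CBB PBE.

(ii) Two receivers, two stages, two hidden states and strictly positive transition matrices, with no CBB PBE.

(iii) One receiver, two public states and two hidden states, with no stationary CBB PBE.

In (i) and (ii), some actions end the game, the public state is determined by time, and there are no noisy public observations.

*Proof.* See Section V. ∎

### A. Extension

When the belief is not enough, a finite-dimensional addition suffices. Consider the following condition, which is vacuous for a finite horizon.

- **(A3)** Every nonzero row of $P_e$ is strictly positive whenever $s_e$ is long.

**Theorem 3.** Let $N$ and the finite sets $\mathcal X_s$ be arbitrary.

(a) There is a PBE, with a pure strategy for the principal, in which the history of earlier stages enters only through $(s,\pi,w)$. Here $w\in\mathcal W$ is the vector of continuation payoffs. The strategies and the rule updating $w$ are independent of time.

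(b) Under (A3), this PBE can be chosen so that $w^A=F_s(\pi)$ at the start of every stage, after every history. The functions $F_s$ are continuous and concave.

(c) Under (A3) with $N=1$, the PBE in (b) can be chosen as follows. Each message contains a designated bit $b$, and the receiver's mixed action is a stationary function of $(s,q,b)$. From the second stage on, the principal's experiment is a stationary function of the preceding triple $(s,q,b)$ and the outcome that followed it.

*Proof.* See Appendix B. ∎

Part (b) preserves a central feature of CBB play: two histories with the same public state and belief give the principal the same continuation payoff.

## V. EXAMPLES

Examples 2–4 prove parts (i)–(iii) of Theorem 2, respectively.

### Example 2: Three hidden states

Put $\beta=\delta/2$. The public state is $\min(t,3)$. We describe and solve the game backward.

**Stages $t\ge3$.** Identify the hidden states with the points $(-4,-2)$, $(4,-2)$, $(0,4)$, and identify a belief with its mean $z=(z_1,z_2)$. The square $[-1,1]^2$ lies in the interior of this triangle. Hence every affine map from a belief simplex into the square is the update of a strictly positive stochastic matrix.

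The receiver has two actions.

- *Wait* pays nothing and moves the belief to $(\beta^2z_1/\delta,\ \beta^4z_2/\delta)$, which lies in the square.
- *Stop* ends the game. It pays the receiver $(1+\beta^2)z_1-\beta^2z_2$ in expectation, and the principal the negative of this.

Define
$$g(z)=\sup_{n\ge0}\big[(\beta^{2n}+\beta^{2n+2})z_1-\beta^{4n+2}z_2\big]\ge0 .$$
The receiver secures the $n$th term by ignoring all messages and stopping after $n$ waits. The principal holds him to $g(z)$ by disclosing nothing. This part of the game is zero-sum, so in every PBE the continuation payoffs at stage 3 are $-g(z)$ and $g(z)$.

For $j\in\{0,1\}$ and $|y|\le\beta$, put
$$g_j(y)=g(\beta^jy,\beta^{2j})=\sup_{k\ge0,\ k\equiv j\ (\mathrm{mod}\ 2)}\big[y^2-(y-\beta^k)(y-\beta^{k+2})\big].$$
Thus $g_j$ vanishes for $y\le0$, and for $y>0$ it interpolates $y^2$ linearly at the points $\beta^k$ with $k\equiv j$. In particular, for $k\ge1$,
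$$y_+^2\le g_j(y)\le2y_+,\qquad g_j(\beta^k)=\beta^{2k}\iff k\equiv j \pmod 2.\tag{3}$$

**Stage 2.** The hidden states are $+,-,0$. For a belief $q$, put $y=\beta(2q(0)-1)$. The receiver can guess $+$, guess $-$, or pass.

- A guess equal to the state pays the receiver $1$.
- A guess opposite to the state is *wrong*. It pays the receiver $-3$ and the principal $-1$.
- All other rewards are zero.

The next belief is $(y,1)$ after a guess and $(\beta y,\beta^2)$ after a pass.

Let $\bar\pi_y$ be the belief with parameter $y$ and equal mass on $+$ and $-$. Starting from $\bar\pi_y$, let $Y$ be the parameter of the posterior, so that $\mathbb EY=y$. Let $J=0$ after a guess and $J=1$ after a pass. By (3) and Jensen's inequality, the principal's payoff satisfies
$$-\mathbb P(\text{wrong})-\delta\,\mathbb E\,g_J(Y)\le-\delta\,\mathbb EY_+^2\le-\delta y_+^2 .\tag{4}$$
For $y=\beta^k$, equality throughout holds exactly when, almost surely, no guess is wrong, $Y=y$ and $J\equiv k$.

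For large $k$ the principal can force equality. Write $m=\bar\pi_y(0)$, which tends to $1/2$.

- If $k$ is odd, she discloses nothing. Guessing is worth $-(1-m)+o(1)$ to the receiver and passing is worth $o(1)$, so he passes.
- If $k$ is even, she announces the sign of the state, using a fair coin in state $0$. Then $Y=y$. Guessing the announced sign is worth $1-m+o(1)$, and is the unique best action.

Equality therefore holds in every PBE. Consequently, as $k\to\infty$, the principal's continuation payoff at $\bar\pi_{\beta^k}$ tends to $0$. The receiver's tends to $1/2$ along even $k$ and to $0$ along odd $k$.

At every stage-2 belief, the principal's continuation payoff is at most $0$ and the receiver's is at most $2$.

**Stage 1.** The hidden states and the actions are both $1,2,3$, and the prior is uniform. The principal receives $1$ if the action equals the state, and $0$ otherwise.

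- Action 1 pays the receiver $0$ and leads to $\bar\pi_y$ with $y=\beta q(3)/2$. This is an affine map into the interior of the simplex.
- Action 2 ends the game and pays him $\delta/3$, $\delta/6$, $0$ in states $1,2,3$.
- Action 3 ends the game and pays him $-3,-3,3$.

The principal's total payoff is at most $1$. For large even $k$, she can split the prior among
$$(1-2\beta^{k-1},\,0,\,2\beta^{k-1}),\qquad(0,\,1-2\beta^k,\,2\beta^k),\qquad(0,0,1).$$
At the first posterior, action 1 leads to $\bar\pi_{\beta^k}$ and is worth $\delta/2+o(1)$, so the receiver chooses it. At the second, action 1 leads to $\bar\pi_{\beta^{k+1}}$ and is worth $o(1)$, so he chooses action 2. At the third, he chooses action 3. The principal's payoff from these splittings tends to $1$, so her payoff in any PBE equals $1$.

Hence the action equals the state almost surely. Given the experiment and the message, the action is independent of the state, so the experiment must be fully revealing. The receiver then chooses action 1 at $(1,0,0)$ and action 2 at $(0,1,0)$.

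At both posteriors, action 1 leads to $\bar\pi_0$. Under CBB strategies, the receiver's continuation payoff $w$ there is the same in both cases. His two choices require $w\ge1/3$ and $w\le1/6$, a contradiction. ∎

### Example 3: Two receivers

The hidden state is $x\in\{0,1\}$, and $p$ denotes the probability that $x=1$. We borrow from [1, Section VI] the idea of using a mixed equilibrium to make the principal's payoff strictly concave.

**Stage 2.** Receiver 1 chooses $a\in\{0,1\}$, and receiver 2 chooses $(b,c)\in\{0,1\}^2$. The rewards are
$$r^1=a(\tfrac12-b)+c,\qquad r^2=b(a-x)+c(x-\tfrac12),\qquad r^A=-(a-\tfrac12)(x-\tfrac12).$$
At posterior $p$, every Nash equilibrium has $\mathbb Ea=p$. Indeed, $\mathbb Ea>p$ forces $b=1$ and then $a=0$, while $\mathbb Ea<p$ forces $b=0$ and then $a=1$.

The principal thus earns $-(p-\frac12)^2$. By strict concavity, she discloses nothing. For $0<p<1$, receiver 1 mixes, so $\mathbb Eb=1/2$ and his payoff is $\mathbb Ec$. This equals $1$ if $p>1/2$ and $0$ if $p<1/2$.

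**Stage 1.** The prior is $1/2$, and only receiver 1 moves. His actions are $\mathrm{in}_0,\mathrm{in}_1,\mathrm{out}_0,\mathrm{out}_1$, and any action whose subscript differs from $x$ costs him $3$.

- Actions $\mathrm{in}_0$ and $\mathrm{in}_1$ lead to the beliefs $\frac12+\frac p4$ and $\frac12-\frac{1-p}4$, respectively.
- Actions $\mathrm{out}_0$ and $\mathrm{out}_1$ end the game and pay him an additional $2\delta/3$ and $\delta/3$, respectively.

The principal receives $1$ if $(x,u)$ is $(0,\mathrm{in}_0)$ or $(1,\mathrm{out}_1)$. All other rewards are zero.

For small $\varepsilon>0$, receiver 1 chooses $\mathrm{in}_0$ at $p=\varepsilon$ and $\mathrm{out}_1$ at $p=1-\varepsilon$. The principal can therefore approach her upper bound $1$, and in a PBE she must attain it. This requires full revelation, with $\mathrm{in}_0$ at $p=0$ and $\mathrm{out}_1$ at $p=1$.

Both $\mathrm{in}_0$ at $p=0$ and $\mathrm{in}_1$ at $p=1$ lead to belief $1/2$. Under CBB strategies, receiver 1's continuation payoff $w$ there must satisfy $w\ge2/3$ and $w\le1/3$, a contradiction. ∎

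### Example 4: A zero column

There are two public states, I and II. The hidden state is $x\in\{0,1\}$, and $p$ is the probability that $x=1$. Play starts in I with $p=1/2$. Fix a small $\varepsilon>0$.

**State I.** The receiver guesses $x$ or passes.

- A correct guess pays him $1$. A wrong guess pays him $-3$ and the principal $-1$. After any guess, play moves with probability $2\varepsilon$ to II, with a fresh uniform hidden state.
- A pass pays the principal $\delta\varepsilon/2$. Play then moves with probability $\varepsilon$ to II, with hidden state $0$. This transition violates (A2).

**State II.** Actions $u_0,u_1,u_2$ pay the receiver $0$, $x-\delta/6$ and $2x-\delta/2$. They lead to I, with a fresh uniform hidden state, with probabilities $0$, $1/3$ and $1$. The principal receives $1$ for $u_1$.

All other rewards are zero, and the game ends when no transition occurs. Continuation payoffs are bounded uniformly in $\varepsilon$, so the error terms below are uniform over equilibria.

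Suppose a stationary CBB PBE exists. Put
$$D=2V^A_{\rm II}(\tfrac12)-V^A_{\rm II}(0),\qquad\theta=\tfrac\delta3\big(\tfrac12-V^B_{\rm I}(\tfrac12)\big).$$

In I, the receiver passes at $p=1/2$ and guesses correctly at $p\in\{0,1\}$. The principal can therefore force either a pass or a correct guess. These give her $\delta\varepsilon(\frac12+V^A_{\rm II}(0))$ and $2\delta\varepsilon V^A_{\rm II}(\frac12)$, respectively, and a wrong guess is worse than a correct one. Hence $V^A_{\rm I}(\frac12)=O(\varepsilon)$, and
$$D>\tfrac12\ \Rightarrow\ V^B_{\rm I}(\tfrac12)=1+O(\varepsilon)\ \Rightarrow\ \theta<0,\qquad D<\tfrac12\ \Rightarrow\ V^B_{\rm I}(\tfrac12)=O(\varepsilon)\ \Rightarrow\ \theta>0 .\tag{5}$$
Since the receiver can always pass, we also have $\theta\le\delta/6+O(\varepsilon)$.

In II, his three actions are worth $0$, $p-\theta$ and $2p-3\theta$. The principal's payoff is $\mathbb P(u_1)+O(\varepsilon)$.

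- If $\theta\le0$, he chooses $u_2$ at every $p>0$. Let $\lambda$ be his probability of $u_1$ at $p=0$. A splitting of $1/2$ puts mass at most $1/2$ on $0$, and full revelation attains this. So $V^A_{\rm II}(0)=\lambda+O(\varepsilon)$ and $V^A_{\rm II}(\frac12)=\lambda/2+O(\varepsilon)$. Hence $D=O(\varepsilon)$, contradicting (5).
- If $\theta>0$, he chooses $u_0$ at $p=0$ and $u_1$ at $p=3\theta/2<1/2$. Splitting $1/2$ between $3\theta/2$ and $1$ induces $u_1$ with probability at least $1/2$. Hence $D\ge1-O(\varepsilon)$, again contradicting (5). ∎

## VI. DISCUSSION

Public observations make the belief update nonlinear, which is the obstacle noted in [1]. In (1), however, the denominator of Bayes' rule cancels against the probability of the observation. Piecewise linearity therefore survives for any finite number of hidden states.

The other two obstacles are real. In Example 2, the principal alternates between disclosure and silence along a convergent sequence of beliefs, which forces a discontinuity in the receiver's value. Two earlier histories then need incompatible continuation payoffs at the limit belief. With two hidden states, Lemma 2(b) lets us construct an equilibrium without such a discontinuity. With two receivers, one receiver's change of action can create a jump in the other's value within a single stage.

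Example 2 satisfies (A3). It therefore has the equilibrium of Theorem 3(c), although it has no CBB equilibrium.

## VII. CONCLUSION AND FUTURE WORK

For one receiver and under (A2), two is the largest number of hidden states at long public states for which a CBB equilibrium is guaranteed. Beyond this case, promised payoffs provide a finite-dimensional compression. Under (A3), a single receiver needs one bit in addition to the belief.

Our existence proofs are not constructive at long states. We do not know whether Theorem 3(b) and (c) hold without (A3). Undiscounted infinite-horizon games and games with several principals are also not covered.

## APPENDIX

### A. Proofs of Geometric Results

*Proof of Lemma 2.* (a) The function $\hat f$ is continuous, and it is linear on the cone over each polytope on which $f$ is affine. These finitely many cones cover the orthant, so $L(f)<\infty$. Their preimages under $q\mapsto qP$ are polytopes that cover the simplex, which gives the second claim.

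(b) The case of one vertex is trivial. Otherwise, let $a,b$ be adjacent vertices of $\gamma$, with $a_1<b_1$ and hence $a_2>b_2$. On the cone they span, the extension of $\mathbb I(f,\gamma)$ is a linear function $c_1z_1+c_2z_2$. It agrees with $\hat f$ on the rays through $a$ and $b$.

Put $a'=(b_2/a_2)a$. Then $b-a'=(h,0)$ with $h>0$, so
$$|c_1|h=|\hat f(b)-\hat f(a')|\le L(f)h .$$
By symmetry, $|c_2|\le L(f)$. A continuous piecewise linear function whose partial derivatives are all bounded by $L(f)$ is $L(f)$-Lipschitz for the $\ell_1$ norm. ∎

*Proof of Lemma 3.* A uniformly bounded sequence of concave functions on a relatively open convex set has a locally uniformly convergent subsequence [21, Thm. 10.9]. Apply this to the interior of each face. A bounded concave function on the interior of a simplex has a continuous concave extension to the simplex [21, Thm. 10.3]. This gives $\overline f$.

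Let $q_n\to q$, and define $\varepsilon_n$ by $1-\varepsilon_n=\min_{x:q(x)>0}q_n(x)/q(x)$. Then $\varepsilon_n\to0$, and $q_n=(1-\varepsilon_n)q+\varepsilon_nq_n'$ for some $q_n'\in\Delta$. Hence $f_n(q_n)\ge(1-\varepsilon_n)f_n(q)-\varepsilon_nC$, which gives the lower bound.

For the upper bound, fix an interior point $c$ and $\varepsilon\in(0,1)$. Concavity gives
$$(1-\varepsilon)f_n(q_n)-\varepsilon C\le f_n((1-\varepsilon)q_n+\varepsilon c).$$
The right side tends to $\overline f((1-\varepsilon)q+\varepsilon c)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### B. Proofs of Main Results

Let $G_{n,s}$ be the set of beliefs in $\Delta_s$ whose coordinates are multiples of $1/n$.

**Lemma 4** (grid equilibria). Fix $n$, a set $\mathcal S_0\subset\mathcal S$, and arbitrary functions $V_s:\Delta_s\to\mathcal W$ for $s\in\mathcal S_0$. For each $s\notin\mathcal S_0$ there exist

- a function $v_s:G_{n,s}\to\mathcal W$,
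- mixed profiles $\alpha_s(q)$ for $q\in G_{n,s}$, and
- a distribution $\mu_s$ on the triangulations of $\Delta_s$ with vertices in $G_{n,s}$,

such that the following hold, with $V_s=\sum_\gamma\mu_s(\gamma)\mathbb I(v_s,\gamma)$ and $Q$ given by (1).

(i) $\alpha_s(q)$ is a Nash equilibrium of the receivers' game with payoffs $Q^i_s(q,\cdot)$, and $v_s(q)=Q_s(q,\alpha_s(q))$.

(ii) $V^A_s=\operatorname{cav}v^A_s$.

(iii) Each point $(\pi,V_s(\pi))$ is a convex combination of at most $|\mathcal X_s|+N+1$ points $(q,v_s(q))$ with $q\in G_{n,s}$.

*Proof.* The triples $(v,\alpha,\mu)$ form a compact convex subset of a Euclidean space. Only finitely many beliefs occur in (1), so each $Q_s(q,u)\in\mathcal W$ is continuous in $(v,\mu)$. Map a triple to all $(v',\alpha',\mu')$ such that

- $v_s'(q)=Q_s(q,\alpha_s(q))$;
- each receiver's component of $\alpha'_s(q)$ is a best reply to $\alpha_s(q)$;
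- $\mu'_s$ is supported on maximizers of $\gamma\mapsto\int_{\Delta_s}\mathbb I(v^A_s,\gamma)$, where the integral is with respect to the uniform probability measure.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which satisfies (i).

We have $\mathbb I(v_s^A,\gamma)\le\operatorname{cav}v_s^A$ for every $\gamma$, with equality for some $\gamma$ by Lemma 1(b). Both sides are continuous, so every maximizer of the integral gives equality everywhere. This proves (ii). Part (iii) follows from the definition of $V_s$ and Carathéodory's theorem. ∎

A subscript $n$ will denote the objects given by Lemma 4. The number of terms in (iii) is bounded, so we can pass to convergent subsequences of all weights and points. Terms whose weights tend to zero are discarded.

*Proof of Theorem 1.*

**Step 1: A sufficient condition.** Suppose the functions $V_s:\Delta_s\to\mathcal W$ are continuous and each $V^A_s$ is concave. Define
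$$\Gamma_s=\Big\{\big(q,\,V^A_s(q),\,\max_uQ^B_s(q,u)\big):\ \max_{u\in\Upsilon_s(q)}Q^A_s(q,u)\ge V^A_s(q)\Big\}.$$
This set is compact, because $Q_s$ is continuous and $\Upsilon_s$ has a closed graph. Suppose that, for all $s,q,\pi$,
$$\min_{u\in\Upsilon_s(q)}Q^A_s(q,u)\le V^A_s(q),\tag{6}$$
$$(\pi,V^A_s(\pi),V^B_s(\pi))\in\operatorname{conv}\Gamma_s .\tag{7}$$

By (6), some mixture $\alpha_s(q)$ of at most two actions in $\Upsilon_s(q)$ satisfies
$$Q^A_s(q,\alpha_s(q))=\min\Big\{V^A_s(q),\ \max_{u\in\Upsilon_s(q)}Q^A_s(q,u)\Big\}.\tag{8}$$
Let the receiver play $\alpha_s(q)$. Let the principal use a splitting $\pi=\sum_k\tau_kq_k$ given by (7), with at most $|\mathcal X_s|+2$ terms. By (7) and (8),
$$V^i_s(\pi)=\sum_k\tau_kQ^i_s(q_k,\alpha_s(q_k)),\qquad i\in\{A,B\}.$$
Since $V$ is bounded and $\delta<1$, iterating this identity shows that $V$ gives the actual continuation payoffs.

The receiver has no profitable one-stage deviation, because $\alpha_s(q)$ is supported on $\Upsilon_s(q)$. By (8) and concavity, any experiment gives the principal at most $\mathbb E\,V^A_s(q)\le V^A_s(\pi)$. The profile is therefore a stationary CBB PBE. It remains to construct $V$.

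**Step 2: Short states.** Successors of short states are short, so we use induction on the length of the longest path from $s$. If the successors' values are continuous and piecewise linear, then so is each $Q^i_s(\cdot,u)$, by Lemma 2(a). Lemma 1(a) supplies $\gamma_s$, and (2) defines continuous piecewise linear values.

Since $V^A_s\ge v^A_s$, condition (6) holds and a pure action satisfies (8). Each vertex of $\gamma_s$ gives a point of $\Gamma_s$, so (7) holds.

**Step 3: A uniform Lipschitz bound.** Apply Lemma 4 with $\mathcal S_0$ the set of short states and the values from Step 2. Let $L_0$ be the largest $L(V^B_s)$ over short states, or $0$ if there are none. Let $L_n$ be the largest $L(V^B_{n,s})$ over long states. Both are finite by Lemma 2(a).

On the grid, $v^B_{n,s}$ agrees with the positively homogeneous function
$$z\mapsto\max_u\Big[z\,r^B_s(u)+\delta\sum_{e\in\mathcal E(s,u)}\hat V^B_{n,s_e}(zP_e)\Big].$$
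Since $\sum_{e\in\mathcal E(s,u)}|(z-z')P_e|\le|z-z'|$, its Lipschitz constant is at most $(1-\delta)C+\delta\max(L_0,L_n)$. By (A1) and Lemma 2(b), the same bound holds for each interpolant, and hence for their mixture $V^B_{n,s}$. Therefore
$$L_n\le(1-\delta)C+\delta\max(L_0,L_n),$$
which gives $L_n\le\max(C,L_0)$.

**Step 4: The limit.** By the Arzelà–Ascoli theorem and Lemma 3, we can choose a subsequence with two properties at every long state. First, $V^B_{n,s}$ converges uniformly to a Lipschitz function $V^B_s$. Second, Lemma 3 applies to $V^A_{n,s}$. Let $V^A_s$ be the continuous function $\overline f$ of that lemma.

Let $Q$ be given by (1) for these limits. Then $Q^B_{n,s}\to Q^B_s$ uniformly. Moreover, $q_n\to q$ implies
$$\limsup_nQ^A_{n,s}(q_n,u)\le Q^A_s(q,u),\quad\text{with convergence if $q$ is interior.}\tag{9}$$
To see this, consider each outcome $e$ in (1). If $qP_e=0$, its term tends to zero. Otherwise $\ell_e(q_n)\to\ell_e(q)$, and we use continuity if $s_e$ is short and Lemma 3 if it is long. When $q$ is interior and $s_e$ is long, (A2) makes $\ell_e(q)$ interior, so the term converges.

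To prove (6), take an interior $q$ and grid points $q_n\to q$. Some action $u_n$ in the support of $\alpha_{n,s}(q_n)$ satisfies
$$Q^A_{n,s}(q_n,u_n)\le v^A_{n,s}(q_n)\le V^A_{n,s}(q_n).$$
Pass to a subsequence on which $u_n=u$. Then $u\in\Upsilon_s(q)$, and (9) gives $Q^A_s(q,u)\le V^A_s(q)$. Continuity and the closed graph of $\Upsilon_s$ extend (6) to the boundary.

To prove (7), take an interior $\pi$ and pass to the limit in Lemma 4(iii). This gives
$$(\pi,V_s(\pi))=\sum_k\tau_k(q_k,\omega_k),\qquad\tau_k>0,$$
where $(q_k,\omega_k)$ is a limit of points $(q_{n,k},v_{n,s}(q_{n,k}))$. Lemma 3 gives $\omega^A_k\le V^A_s(q_k)$, so equality holds by (T). Uniform convergence gives $\omega^B_k=\max_uQ^B_s(q_k,u)$.

For each $k$, some action $u$ lies in the support of $\alpha_{n,s}(q_{n,k})$ and satisfies $Q^A_{n,s}(q_{n,k},u)\ge v^A_{n,s}(q_{n,k})$ for infinitely many $n$. Then $u\in\Upsilon_s(q_k)$, and (9) gives $Q^A_s(q_k,u)\ge\omega^A_k$. Thus $(q_k,\omega_k)\in\Gamma_s$, which proves (7) in the interior. Since $\operatorname{conv}\Gamma_s$ is compact and $V_s$ is continuous, (7) also holds on the boundary. ∎

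*Proof of Theorem 3.*

**Step 1: A sufficient condition.** Let $K_s\subset\Delta_s\times\mathcal W$ be compact sets with nonempty sections $K_s(\pi)$. A *response* at $(s,q)$ consists of a mixed profile $\alpha$ and a vector $w_e\in\mathcal W$ for each outcome $e$ at $s$, subject to two requirements:

- $w_e\in K_{s_e}(\ell_e(q))$ whenever $qP_e\ne0$.
- $\alpha$ is a Nash equilibrium of the receivers' game with payoffs
$$q\,r^i_s(u)+\delta\sum_{e\in\mathcal E(s,u)}|qP_e|\,w^i_e .\tag{10}$$

The *value* $\omega\in\mathcal W$ of the response is the expectation of (10) under $\alpha$, for every player including $A$. Let $R_s$ be the set of all such pairs $(q,\omega)$. Both requirements are preserved under limits, so $R_s$ is compact. Its sections are nonempty by Nash's theorem.

Suppose there are concave functions $F_s$ such that

- **(G1)** $K_s\subset\operatorname{conv}R_s$, and $w^A\ge F_s(\pi)$ for all $(\pi,w)\in K_s$;
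- **(G2)** for every $q$, some $(q,\omega)\in R_s$ has $\omega^A\le F_s(q)$.

Start with any promise $w\in K_s(\pi)$. At $(s,\pi,w)$, the principal uses a fixed decomposition $(\pi,w)=\sum_k\tau_k(q_k,\omega_k)$ into at most $|\mathcal X_s|+N+1$ points of $R_s$. After message $k$, the receivers follow a fixed response with value $\omega_k$. After any other experiment, or a message of probability zero, they follow a fixed response from (G2).

After outcome $e$, the promise becomes $w_e$. If $qP_e=0$, it becomes a fixed element of the section of $K_{s_e}$ at the uniform belief.

The promises are bounded and satisfy the payoff recursion, so they are the actual continuation payoffs. By (10), no receiver has a profitable one-stage deviation. A deviating principal receives at most $\mathbb EF_s(q)\le F_s(\pi)\le w^A$. The profile is a PBE of the form stated in (a).

**Step 2: Part (a).** Apply Lemma 4 with $\mathcal S_0=\emptyset$. Pass to a subsequence on which Lemma 3 applies to every $V^A_{n,s}$, and let $F_s$ be the pointwise limit $\underline f$.

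Let $K_s$ consist of all cluster points of sequences $(\pi_n,V_{n,s}(\pi_n))$. This set is compact and has nonempty sections. Lemma 3 gives $w^A\ge F_s(\pi)$ on it.

For grid points $q_n$, every cluster point of $(q_n,v_{n,s}(q_n))$ lies in $R_s$. To see this, take limits of $\alpha_{n,s}(q_n)$ and of $w_{n,e}=V_{n,s_e}(\ell_e(q_n))$, and use Lemma 4(i). Passing to the limit in Lemma 4(iii) now gives (G1).

For (G2), choose grid points $q_n\to q$ in the smallest face containing $q$. Then $v^A_{n,s}(q_n)\le V^A_{n,s}(q_n)\to F_s(q)$, so any cluster point of $(q_n,v_{n,s}(q_n))$ serves.

**Step 3: Part (b).** Put $R^*_s=\{(q,\omega)\in R_s:\omega^A=F_s(q)\}$. We construct continuous concave functions $F_s$ and sets $K_s$ that satisfy (G2) and
$$w^A=F_s(\pi)\ \text{ on }K_s,\qquad K_s\subset\operatorname{conv}R^*_s .\tag{11}$$
These conditions imply (G1), and hence (b).

At short states we use backward induction. The successors determine $R_s$, and we set
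$$F_s(\pi)=\max\{w^A:(\pi,w)\in\operatorname{conv}R_s\},\qquad K_s=\{(\pi,w)\in\operatorname{conv}R_s:w^A=F_s(\pi)\}.$$
The function $F_s$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous [21, Thm. 10.2]. So $F_s$ is continuous and $K_s$ is compact. Every response satisfies $\omega^A\le F_s(q)$, which gives (G2) and, by (T), condition (11).

For the long states, apply Lemma 4 with $\mathcal S_0$ the set of short states and any selections $V_s(\pi)\in K_s(\pi)$ there. Pass to a subsequence as in Lemma 3, and let $F_s$ be the continuous function $\overline f$.

Let $K_s^\circ$ consist of the cluster points $(\pi,w)$ of sequences $(\pi_n,V_{n,s}(\pi_n))$ for which $\pi$ is interior. Let $K_s$ be its closure. It has nonempty sections. By Lemma 3 and continuity, $w^A=F_s(\pi)$ on $K_s$.

By (A3), $\ell_e(q)$ is interior whenever $s_e$ is long and $qP_e\ne0$. For short $s_e$, the set $K_{s_e}$ is closed. The argument of Step 2 therefore shows that every cluster point $(q,\omega)$ of $(q_n,v_{n,s}(q_n))$ lies in $R_s$. By Lemma 3, it satisfies $\omega^A\le F_s(q)$. This proves (G2).

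Lemma 4(iii) and (T) now give $K^\circ_s\subset\operatorname{conv}R^*_s$. The latter set is compact, so (11) follows.

**Step 4: Part (c).** Let $N=1$. If the section of $R^*_s$ at $q$ is nonempty, choose responses $\rho^0(s,q)$ and $\rho^1(s,q)$ whose values minimize and maximize $\omega^B$ on that section. Otherwise, let both be a response from (G2).

All points of the section have the same coordinate $\omega^A$. Each is therefore a convex combination of the values of $\rho^0(s,q)$ and $\rho^1(s,q)$. By (11), every $(\pi,w)\in K_s$ is a convex combination of at most $|\mathcal X_s|+2$ points $(q_k,\omega_k)$, where $\omega_k$ is the value of $\rho^{b_k}(s,q_k)$ for some bit $b_k$.

Label the messages by pairs $(k,b)$, and let the principal implement this splitting with the messages $(k,b_k)$. After any experiment, let the receiver follow $\rho^b(s,q)$, where $b$ is the bit of the realized message. Both responses give the principal at most $F_s(q)$, so the verification in Step 1 applies unchanged.

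The next public state, belief and promise are functions of $(s,q,b)$ and the outcome $e$. Hence so is the next experiment. ∎
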